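# CAPACITY BEYOND COUNTS: SHARP LIMITS OF FIXED-ORDER FEATURES FOR HYPEREDGE PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hyperedge predictor can describe a candidate by matching its members to past interactions and recording what is lost when members are deleted. The CapacityDegree model was shown, on one seven-node candidate, to gain expressive power from pair deletions. We extend this separation to every order and determine its limits. Give a model all isomorphism invariants of $t$ nodes, all matching ranks after fewer than $k$ deletions, and all coverage values after at most $\ell$ deletions. We prove that order-$k$ deletion responses enlarge its function class exactly when candidates have at least $2^{t-1}+\max\{k,\ell+1\}+1$ nodes. We also determine how much support can be hidden. For every fixed $t\ge3$, hypergraphs with equal $t$-wise counts can have capacity levels or matching ranks $M$ and $M^{1/2+o(1)}$, and the exponent $1/2$ is optimal. The proof gives the same sharp exponent for the size of a union of sets with prescribed intersection sizes.

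## 1 INTRODUCTION

Group interactions are often summarized by how frequently two, three, or a few participants appear together. Hyperedge predictors use such counts, or learned features of small node tuples, to score a proposed group. The question is what these summaries leave out.

One omission is whether past interactions can be assigned to distinct members. Suppose two members each occur once with a root. If they occur in different interactions, they can represent two of them. If they occur together, they can represent only one. The root–member counts are the same in both cases.

CapacityDegree (Anonymous, 2026) turns this observation into recursive node levels and candidate deletion responses. Its main expressivity result, Theorem 5 of that paper, gives two 28-node hypergraphs and a seven-node candidate. Pairwise relations, coverage responses, and rank profiles agree on them, while pair-deletion responses differ. Its Theorem 1 gives capacity levels 6 and 8 under equal pairwise counts. These examples do not show whether higher-order features remove the separation, or how large the discrepancy can be.

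We answer both questions. The separation holds at every deletion order and against arbitrary invariants of any fixed number of nodes, and we find the exact candidate size at which it begins. Triple counts determine assignable support up to squaring, and no fixed order improves that exponent. The last statement is the main technical contribution. Its proof combines a Behrend-type construction with a gluing theorem for signed measures whose complexity is bounded independently of the characteristic.

## 2 RELATED WORK

**Hypergraph representations.** Jiang et al. (2026) give a strict hierarchy of hypergraph networks indexed by the hypertree width of the patterns they count. Zhang et al. (2024) strengthen message passing by breaking symmetries. Our separations place no bound on the width, depth, or running time of the encoder. They restrict only the number of nodes to which one feature refers.

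**Hyperedge prediction.** Even complete invariants of single nodes do not determine invariants of node sets (Srinivasan & Ribeiro, 2020; Zhang et al., 2021; Wan et al., 2021). The closest work is Anonymous (2026). We take from it the definitions of levels, capped ranks, and the degree branch. We also reuse two of its devices: exchanging support families between two roots, and adding a clique to control eligibility.

**Intersection counts and assignable support.** Set families with equal low-order counts are studied as trades or null designs. Their minimum volume and the parity construction attaining it are classical (Frankl & Pach, 1983; Hwang, 1986; see Ghorbani et al., 2020, Lemma 4). Linial & Nisan (1990) show that $q$-wise intersections of $n$ sets determine the size of the union within a factor $\Theta(n/q^2)$ when $q=O(\sqrt n)$. An order logarithmic in the universe size gives the exact value (Kahn et al., 1996). Gao & Gao (2026) determine the logarithm of the adaptive query complexity up to constant factors. Proposition 2 concerns a different parameter: at fixed order, it gives the sharp error exponent in terms of the size of the union itself. Its proof uses the sphere argument of Behrend (1946) for convex equations, as in Ruzsa (1993), and standard homological algebra (Weibel, 1994).

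## 3 SETTING

### 3.1 Support levels

All hypergraphs are finite and simple, with hyperedges of size at least two. The *codegree* of a node set is the number of hyperedges containing it. Primes denote quantities in a second hypergraph $H'$ on the same nodes.

For a root $v$ and $U\subseteq V\setminus\{v\}$, let $N_v(U)$ count the hyperedges through $v$ that meet $U$. Let $\nu_{v,b}(U)$ be the largest number of these hyperedges that can each be assigned to one of their members in $U$, with no member used more than $b$ times. Max-flow/min-cut gives

$$\nu_{v,b}(U)=\min_{A\subseteq U}\{b|U\setminus A|+N_v(A)\}.\tag{1}$$

Fix integers $a\ge0$ and $b\ge1$. For a nonnegative integer vector $x$, put $W_v(x)=\{u\ne v:x_u\ge x_v-a\}$. Call $x$ *feasible* if $\nu_{v,b}(W_v(x))\ge x_v$ for all $v$. The capacity level $R_{a,b}$ is the coordinatewise largest feasible vector. This is the greatest fixed point used by Anonymous (2026). Replacing $\nu_{v,b}$ by $N_v$ defines the count level $C_a$. We write $R=R_{1,1}$ and call the members of $W_v=W_v(R)$ *eligible* at $v$.

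### 3.2 Deletion responses of every order

For a candidate $S$, a root $v\in S$, and $U\subseteq T_v=S\setminus\{v\}$, the capped rank and coverage are

$$f_v(U)=\min\{R_v,\nu_{v,1}(U\cap W_v)\},\qquad c_v(U)=\min\{R_v,N_v(U\cap W_v)\}.\tag{2}$$

Define the response of $D\subseteq T_v$ and the order-$k$ degree by

$$J^v_D=\sum_{B\subseteq D}(-1)^{|D\setminus B|}\big(f_v(T_v)-f_v(T_v\setminus B)\big),\tag{3}$$

$$d^{(k)}_u=\sum_{v\in S\setminus\{u\}}\ \sum_{\substack{u\in D\subseteq T_v\\|D|=k}}\frac{|J^v_D|}{\max(1,R_v)}.\tag{4}$$

For $k=2$ these are the pair response and the capacity degree. The *order-$k$ branch* is the additive degree branch of CapacityDegree with $d^{(k)}$ as its input. We need only three of its properties. It is a function of these degrees and of invariant node embeddings, it can output zero, and it can output the mean of $d^{(k)}_u/(1+d^{(k)}_u)$ over $S$.

### 3.3 Reference models

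A *$t$-node invariant* is any function $\Psi(H;v_1,\dots,v_t)$ that is unchanged by relabeling. Repeated arguments are allowed. Examples include codegrees, support levels, and the $t$-tuple outputs of any deterministic equivariant network run on $H$.

Let $\mathcal M(t,k,\ell)$ consist of all scores that are arbitrary functions of the following labeled data:

- **(D1)** the values of some $t$-node invariant on all tuples in $V^t$;
- **(D2)** $f_v(T_v\setminus D)$ for all $v\in S$ and $|D|<k$;
- **(D3)** $c_v(T_v\setminus D)$ for all $v\in S$ and $|D|\le\ell$.

CapacityDegree without its degree branch lies in $\mathcal M(2,2,2)$.

## 4 STRUCTURAL PROPERTIES

We first bound what counts can miss. We then show that the bounds are sharp, first for node levels and then for candidates. Throughout, $t\ge2$ and $h=2^{t-1}$. Proofs are in Appendix A.

**Theorem 1 (What a projection determines).** *Let $H,H'$ have equal codegrees on all sets of at most $t$ nodes. Let $x,x'$ be corresponding values of $\nu_{v,b}(U)$, or of $R_{a,b}(v)$.*

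1. *$\min\{x,h-1\}=\min\{x',h-1\}$.*
2. *If $b(|e|-1)\le2^{t-2}$ for every hyperedge $e$ of $H$ and $H'$, then $x=x'$.*
3. *If $t\ge3$, then $x'\le x^2$.*

*For $\nu_{v,b}(U)$, only codegrees inside $U\cup\{v\}$ need to agree.*

By part 2, an order logarithmic in the hyperedge size determines all matching quantities, however large their values. For unrestricted hyperedges, part 3 leaves a quadratic range. The next result shows that its exponent does not shrink with the order.

A *family* is a finite multiset of finite sets. Two families are *$q$-equivalent* if every set of size at most $q$, including the empty set, lies in equally many members of each.

**Proposition 2 (A quadratic gap at every order).** *For every $q\ge1$ and $\varepsilon>0$, there are arbitrarily large $M$ and $q$-equivalent families $\mathcal A,\mathcal B$ of $M$ sets each, such that every member of $\mathcal B$ is nonempty and at most $M^{1/2+\varepsilon}$ members of $\mathcal A$ are nonempty.*

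Transposing incidences gives two collections of sets with equal intersection sizes through order $q$, whose unions have sizes $M$ and at most $M^{1/2+\varepsilon}$. The proof reproduces the counts of about $n^2$ singletons on $n$ points by a signed combination of about $n$ sets. These sets are level sets of linear maps on a dense solution-free subset of a finite module.

**Theorem 3 (Information beyond every fixed projection).** *For every $t\ge2$, each of the following occurs for two hypergraphs with equal codegrees through order $t$, equal count levels $C_1$, and a designated root $r$.*

1. *There are $2h+4$ nodes, the codegrees agree separately for each hyperedge size, and $R_r=h+1$ while $R'_r=h+2$.*
2. *For any given $\varepsilon>0$ and arbitrarily large $M$, we have $R_r\le M^{1/2+\varepsilon}$ and $R'_r\ge M$.*

Thus the threshold in Theorem 1(1) is within two of optimal for levels, and the exponent in Theorem 1(3) is optimal for every $t\ge3$.

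**Theorem 4 (Information added by the order-$k$ branch).** *Let $t,k\ge2$ and $\ell\ge0$, and put*

$$s_0=2^{t-1}+\max\{k,\ell+1\}+1.\tag{5}$$

1. *For every $s\ge s_0$, there are hypergraphs $H,H'$ on the same $s+h+2$ nodes and a common unobserved $s$-node candidate, such that all $t$-node invariants and all data (D2), (D3) agree. Every order-$k$ response vanishes in $H'$. In $H$, there are a root $r$ and a set $Z\subseteq T_r$ of size $s-h-1$ such that $J^r_D=1$ for every $k$-subset $D$ of $Z$, and all other order-$k$ responses vanish.*
2. *Suppose $|S|<s_0$. If two hypergraphs have equal codegrees through order $t$, equal levels $R$ on $S$, and equal data (D2), (D3), then their order-$k$ responses agree.*

*Hence, on $s$-node candidates, the order-$k$ branch strictly enlarges $\mathcal M(t,k,\ell)$ if and only if $s\ge s_0$.*

The construction replaces the coordinates of a parity trade by blocks of sizes $h/2,h/4,\dots,1,1$. These $h$ members can all be matched under one parity. Under the other they form a minimal unmatchable set. The members of $Z$ conceal the deficit until $k$ of them are deleted. Conversely, every hidden deficit needs at least $h$ members.

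The hidden loss in Theorem 4 is one unit. Larger deletions can expose a loss of almost all the support.

**Theorem 5 (Size of a hidden deletion loss).** *Fix $t\ge2$, $\ell\ge0$, and $\varepsilon>0$. For arbitrarily large $M$, there are uniform hypergraphs $H,H'$ on the same nodes, a common unobserved candidate $S$, a root $r\in S$, and $Z\subseteq T_r$ with the following properties. Every $t$-node invariant agrees on $S^t$. At every root, rank and coverage agree after any deletion of at most $\ell$ members. Nevertheless,*

$$f_r(T_r)=f'_r(T_r)=f'_r(T_r\setminus Z)=M,\qquad f_r(T_r\setminus Z)\le M^{1/2+\varepsilon}.\tag{6}$$

*For $t\ge3$, the other conditions force $f_r(T_r\setminus Z)\ge M^{1/2}$.*

## 5 THE SMALLEST CASE

Take $t=k=\ell=2$ and $Z=\{w_1,w_2,w_3\}$. Form four hyperedges by adjoining $Z\cup\{o\}$ to each of

$$\{r,a_1,a_2\},\quad\{r,\bar a_1,\bar a_2\},\quad\{\bar r,a_1,\bar a_2\},\quad\{\bar r,\bar a_1,a_2\}.$$

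Add $Z\cup\{r\}$, $Z\cup\{\bar r\}$, and all pairs of the eight nodes other than $r,\bar r$. This is $H$, and exchanging $r$ with $\bar r$ gives $H'$.

For $S=\{r,a_1,a_2\}\cup Z$, the rank at $r$ is three. Deleting two members of $Z$ lowers it to two in $H$ and leaves it unchanged in $H'$. The degree branch can output $1/5$ and $0$.

This instance has 10 nodes, 34 hyperedges, and a six-node candidate, compared with 28, 171, and seven in Anonymous (2026). It also holds against every two-node invariant. Six is the minimum for $\mathcal M(2,2,2)$. We do not claim that it is the minimum for narrower architectures.

## 6 CONCLUSION

Deletion responses of each order carry information that no fixed-order invariant supplies, starting exactly at the candidate size in Eq. (5). In the worst case, counts of any fixed order at least three determine assignable support only up to squaring. The separations concern encoders that do not see the candidate, and do not apply to encoders run after marking all its members. The constants in Proposition 2 grow rapidly with $q$ and $1/\varepsilon$, and we make no empirical claim.

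## A PROOFS AND CONSTRUCTIONS

### A.1 Proof of Theorem 1

Put $q=t-1$. For $U\not\ni v$, the traces $e\cap U$ of the hyperedges through $v$ form $q$-equivalent families in $H$ and $H'$.

We use the classical trade bound: two nonempty $q$-equivalent families with no common member each have at least $2^q$ distinct members. This is clear for $q=0$. For $q\ge1$, choose a point that lies in some but not all members of the two families. The members containing it form a nonempty $(q-1)$-equivalent pair, and so do the members avoiding it. Induction proves the bound.

**Coverage.** Suppose $N_v(A)<N'_v(A)$. The trace families on $A$ then differ. After common members are canceled, the family from $H$ has at least $h$ distinct members, at most one of which is empty. Thus

$$N_v(A)<N'_v(A)\quad\Longrightarrow\quad N_v(A)\ge h-1.\tag{7}$$

Now let $t\ge3$. Let $P,P'$ be the zero–one matrices whose $m$ and $m'$ columns are the nonempty traces on $A$. Then $PP^\top=P'P'^\top$, so $m=0$ implies $m'=0$. Assume $m>0$. The orthogonal projection $\Pi$ onto the row space of $P'$ has trace $\operatorname{rank}P'=\operatorname{rank}P\le m$. For each column $j$, some row $y$ of $P'$ has $y_j=1$, and the Gram identity gives $\|y\|^2\le m$. Hence $\Pi_{jj}\ge y_j^2/\|y\|^2\ge1/m$. Summing over $j$ gives $m'\le m^2$.

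**Parts 1 and 3.** Let $\psi(n)=\min\{n,h-1\}$ or, when $t\ge3$, let $\psi(n)=\lceil\sqrt n\rceil$. We have shown that $N_v\ge\psi(N'_v)$. Since $\psi(n)\le\psi(n+1)\le\psi(n)+1$, Eq. (1) gives $\nu_{v,b}\ge\psi(\nu'_{v,b})$.

For $y=\psi(R'_{a,b})$, the same property of $\psi$ gives $W_v(R'_{a,b})\subseteq W_v(y)$. Therefore

$$\nu_{v,b}(W_v(y))\ge\psi\big(\nu'_{v,b}(W_v(R'_{a,b}))\big)\ge y_v.$$

So $y$ is feasible in $H$, and $R_{a,b}\ge\psi(R'_{a,b})$. Exchanging $H$ and $H'$ completes both parts.

**Part 2.** Cancel the common subfamily $\mathcal C$ of the traces on $U$. The remaining members have the same union $F$ on both sides, because $q\ge1$. By the trade bound at strength $q-1$, each point of $F$ lies in at least $2^{q-1}$ remaining members on each side. Each member has size at most $2^{q-1}/b$. Double counting shows that every $A\subseteq F$ meets at least $b|A|$ remaining members.

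By Eq. (1), the remaining members can therefore fill the capacity of every point in $F$. Points outside $F$ meet only members of $\mathcal C$. On both sides, the optimum is $b|F|$ plus the optimum for $U\setminus F$ in $\mathcal C$. Equality of all these optima gives equality of the levels. □

### A.2 Compatible signed measures of bounded complexity

This subsection builds the coefficients for Proposition 2. They must behave consistently when two variables are merged. Their supports must also split into a number of simple pieces that does not depend on the characteristic.

For each odd prime $p$, let $\Lambda_p$ be an $\mathbb F_p$-vector space of countably infinite dimension. A *lattice* is a finitely generated free abelian group. A *pattern* in a lattice $X$ is a finite list $(x_\tau)$ of its elements. A finite subset of $\Lambda_p\otimes X$ *has this pattern* if there are pairwise disjoint finite sets $\Omega_\tau\subset\Lambda_p$, with linearly independent union, such that each of its points has the form

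$$\sum_\tau\beta_\tau\otimes x_\tau,\qquad\beta_\tau\in\Omega_\tau.\tag{8}$$

We call the $\Omega_\tau$ *witness sets*.

Consider a sequence $\varphi=(\varphi_p)_p$ of finitely supported rational-valued functions on $\Lambda_p\otimes X$. It is *tame* if there is a finite list of patterns, independent of $p$, such that each support is a union of possibly empty pieces, one having each listed pattern. Witness sets of different pieces need not be independent of each other.

Tame sequences form a rational vector space $\mathcal T(X)$. Restricting supports and rescaling by numbers depending on $p$ preserve tameness. A lattice homomorphism $g$ maps patterns to patterns, so it induces a linear pushforward $g_*$. Thus $\mathcal T$ is a functor, although not an additive one.

For $v\in X$, let $\operatorname{Bar}(X,v)$ be the simplicial lattice with $X\oplus\mathbb Z^i$ in degree $i$. Its faces act on $(x;a_1,\dots,a_i)$ as follows. The first gives $(x+a_1v;a_2,\dots,a_i)$, the inner ones add two adjacent $a$'s, and the last drops $a_i$. Degeneracies insert zeros. After applying $\mathcal T$, the alternating sum of the faces defines a chain complex.

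We use two standard facts.

- The Eilenberg–Zilber theorem: the diagonal and the total complex of a bisimplicial vector space have isomorphic homology (Weibel, 1994, Theorem 8.5.1).
- For a double complex with finitely many terms in each total degree, total homology vanishes in a degree if the homology in one direction vanishes at all positions of that degree. In particular, a map that is a homology isomorphism along all lines in one direction is one on total complexes.

**Lemma 6 (Resolution).** *If $v=0$ or $v$ belongs to a basis of $X$, then $\mathcal T\operatorname{Bar}(X,v)$ is a resolution of $\mathcal T(X/\mathbb Zv)$ under the quotient map.*

*Proof.* Suppose first that $X=X'\oplus\mathbb Zv$ with $v\ne0$. Write $x=x'+s_0v$ and $s_l=s_0+a_1+\dots+a_l$. In the coordinates $(x';s_0,\dots,s_i)$, the faces omit one $s_l$. Prepending a zero to this list is a lattice homomorphism, and it induces a contraction of the augmented complex.

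Now let $v=0$. The two faces in degree one coincide, so the homology in degree zero is $\mathcal T(X)$. We prove vanishing in degree $i\ge1$ by induction, simultaneously for all $X$. For a lattice $Y$, let $K(Y)$ be the complex with $\mathcal T(X\oplus Y^n)$ in degree $n$ and the same face formulas. Our complex is $K(\mathbb Z)$.

*Additivity.* We claim that for every $i$-cycle $\eta$ of $K(Y)$, the map $g\mapsto[g_*\eta]$ from $\operatorname{Hom}(Y,\mathbb Z)$ to $H_iK(\mathbb Z)$ is additive. By pushing forward along a pair $(g,g')$, it suffices to treat $Y=\mathbb Z^2$ and its two projections $\pi_1,\pi_2$.

The complex $K(\mathbb Z^2)$ is the diagonal of $V_{n,n'}=\mathcal T(X\oplus\mathbb Z^n\oplus\mathbb Z^{n'})$. Setting the second or third summand to zero induces commuting bisimplicial idempotents $P_1,P_2$. The direct summand $V'=(1-P_1)(1-P_2)V$ vanishes when $n=0$ or $n'=0$. For $n'\ge1$, the complex $V'_{\bullet,n'}$ is a summand of $\mathcal T\operatorname{Bar}(X\oplus\mathbb Z^{n'},0)$. By induction it has no homology below degree $i$.

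So the total complex of $V'$, and hence its diagonal, has no homology in degree $i$. Thus $(1-P_1)(1-P_2)\eta$ is a boundary. Pushing forward by $\pi_1+\pi_2$ shows that

$$(\pi_1+\pi_2)_*\eta-\pi_{1*}\eta-\pi_{2*}\eta+0_*\eta$$

is a boundary. The last term factors through $K(0)$, which has no homology in positive degrees. This proves the claim.

*Telescoping.* Let $\zeta$ be an $i$-cycle of $K(\mathbb Z)$. For each $p$, let $\Lambda'$ be the span of the witness sets of $\zeta_p$. Choose injective linear maps $S_j:\Lambda'\to\Lambda_p$, for $j\in\mathbb F_p$, such that $\Lambda'$ and their images form a direct sum. The maps $S'_j=S_j+j\cdot\mathrm{id}$ have the same property.

Write the support points as $(x,a)$ with $a\in(\Lambda')^i$. Let $\eta_p$ be the average over $j\in\mathbb F_p$ of the pushforwards of $\zeta_p$ under

$$(x,a)\longmapsto(x,S_ja,S_{j+1}a,a).$$

Define $\eta'_p$ in the same way from the $S'_j$.

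Both sequences are tame. To see this, partition $\mathbb F_p$ into three sets $I$ with $I\cap(I+1)=\varnothing$. Take one piece of $\zeta_p$, with pattern $(x_\tau,a_\tau)$, and one such $I$. The union of its images over $j\in I$ has the pattern consisting of

$$(x_\tau,0,0,a_\tau),\qquad(0,a_\tau,0,0),\qquad(0,0,a_\tau,0).$$

The witness sets are $\Omega_\tau$, $\bigcup_{j\in I}S_j\Omega_\tau$, and $\bigcup_{j\in I}S_{j+1}\Omega_\tau$. The same argument applies to the $S'_j$. The defining maps commute with faces, so $\eta,\eta'$ are $i$-cycles of $K(\mathbb Z^3)$.

Reindexing $j$ gives $(1,0,0)_*\eta=(0,1,0)_*\eta$, and likewise for $\eta'$. Also $(0,0,1)_*\eta'=\zeta$. By additivity,

$$[(-1,1,0)_*\eta]=0,\qquad[(-1,1,-1)_*\eta']=-[\zeta].$$

The two chains in brackets on the left are equal, because $S'_{j+1}-S'_j-\mathrm{id}=S_{j+1}-S_j$. Hence $[\zeta]=0$. □

Fix $j\ge2$, and let $E$ be the set of pairs in $\{1,\dots,j\}$. For $e\in E$, let $v_e\in\mathbb Z^j$ be the difference of the two corresponding unit vectors. For $\Sigma\subseteq E$, put $X_\Sigma=\mathbb Z^j/\langle v_e:e\in\Sigma\rangle$. This lattice is free on the components of the graph $\Sigma$. The quotient map $m_e:\mathbb Z^j\to X_{\{e\}}$ adds two coordinates, and we call it a *merge*.

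**Lemma 7 (Gluing).** *Suppose $F_e\in\mathcal T(X_{\{e\}})$, for $e\in E$, are such that $F_e$ and $F_{e'}$ have the same image in $\mathcal T(X_{\{e,e'\}})$ whenever $e\ne e'$. Then some $F\in\mathcal T(\mathbb Z^j)$ satisfies $m_{e*}F=F_e$ for all $e$.*

*Proof.* For a multi-index $\mathbf i=(i_e)_{e\in E}$, consider $\mathcal T(\mathbb Z^j\oplus\bigoplus_e\mathbb Z^{i_e})$. In direction $e$, use the bar faces for $v_e$. Faces in different directions commute. Let $Y(\Sigma)$ be the total complex on the multi-indices supported in $\Sigma$.

Apply Lemma 6 to the directions in $\Sigma$ one at a time. In each successive quotient lattice, the next $v_e$ is zero or a difference of two basis vectors, so the lemma applies. It follows that $Y(\Sigma)$ resolves $\mathcal T(X_\Sigma)$. These resolutions are compatible with the inclusions $Y(\Sigma)\subseteq Y(\Sigma')$ for $\Sigma\subseteq\Sigma'$.

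Form the double complex $\bigoplus_{|\Sigma|=s}Y(\Sigma)_i$, with the usual signed inclusions in the $s$ direction and total degree $s-i$. By the preceding paragraph, its total cohomology is that of

$$\mathcal T(\mathbb Z^j)\to\bigoplus_e\mathcal T(X_{\{e\}})\to\bigoplus_{\{e,e'\}}\mathcal T(X_{\{e,e'\}})\to\cdots.\tag{9}$$

For a fixed multi-index, the complex in the $s$ direction has one copy of the same space for each $\Sigma\supseteq\operatorname{supp}\mathbf i$, with signed identity maps. It is exact unless $\operatorname{supp}\mathbf i=E$. So all rows with $i<|E|$ are exact. Every position of total degree one has $i=s-1<|E|$. Hence (9) is exact at its second term, which is the assertion. □

Call $\lambda\in\Lambda_p^j$ *generic* if its coordinates sum to zero and span a space of dimension $j-1$.

**Lemma 8 (Generic coefficients).** *There are $\varphi^{(j)}\in\mathcal T(\mathbb Z^j)$, for $j\ge1$, that are symmetric in the coordinates and supported on generic tuples, such that $\varphi^{(1)}$ is the unit mass at zero and every merge of $\varphi^{(j)}$ equals $\varphi^{(j-1)}$.*

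*Proof.* Suppose the measures below $j$ have been constructed. For $j\ge3$, the prescriptions $F_e=\varphi^{(j-1)}$ are compatible, since every further merge gives $\varphi^{(j-2)}$. For $j=2$ there is no condition. Take $F$ from Lemma 7 and restrict it to tuples with sum zero. Merging preserves the sum, so the merges of $F$ are unchanged.

For a tuple $\lambda$, let

$$U(\lambda)=\{(z(\lambda_1),\dots,z(\lambda_j)):z\in\Lambda_p^*\}\subseteq\mathbb F_p^j.$$

Its dimension is the rank of $\lambda$, and $U(m_e\lambda)=m_eU(\lambda)$. Suppose every tuple in the support of $F_p$ has rank at least $\rho$, where $\rho<j-1$. We show how to raise this bound by one.

For a subspace $U$ of dimension $\rho$, let $F_U$ be the part of $F_p$ with $U(\lambda)=U$. Suppose $v_e\in U$. Any support tuple with $m_eU(\lambda)=m_eU$ has $U(\lambda)\subseteq U$, and hence $U(\lambda)=U$. So $m_{e*}F_U$ is exactly the part of $\varphi_p^{(j-1)}$ belonging to $m_eU$. This space has dimension $\rho-1<j-2$, so $m_{e*}F_U=0$.

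Choose $\mu_e\in\Lambda_p$, for $e\in E$, linearly independent modulo the span of all witness sets of $F_p$. Using convolution products and unit masses $\delta$, put

$$G_U=F_U*\prod_{e:\,v_e\notin U}\big(\delta_0-\delta_{\mu_e\otimes v_e}\big).$$

Every merge annihilates one factor, so every merge of $G_U$ is zero. Each tuple in the support of $G_U-F_U$ has a space strictly larger than $U$, because it also contains some $v_e\notin U$.

Therefore $F_p-\sum_UG_U$ has the same merges as $F_p$, and all its support tuples have rank at least $\rho+1$. The new sequence is tame: each old pattern is extended by a subset of the $v_e$, with witness sets $\{\mu_e\}$. After $j-1$ rounds, all support tuples are generic. Averaging over coordinate permutations gives $\varphi^{(j)}$. □

### A.3 Proof of Proposition 2

We may assume $q\ge2$. Fix $\varphi^{(1)},\dots,\varphi^{(q)}$ from Lemma 8. For a prime $p$, let $\Lambda$ be the finite-dimensional span of all their witness sets, and put

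$$\mathcal R=\operatorname{Sym}(\Lambda)/(\lambda^p:\lambda\in\Lambda),\qquad G=\mathcal R^n.$$

For *every* basis $(\beta)$ of $\Lambda$, the ring $\mathcal R$ is the polynomial ring on that basis modulo the powers $\beta^p$. This lets us lift it to characteristic zero differently for each piece of the support.

**Lemma 9 (A dense solution-free set).** *There is a constant $\kappa=\kappa(q)$ with the following property. For every sufficiently large fixed $p$ and $n\to\infty$, some $\Gamma\subseteq G$ has size at least $|G|^{1-\kappa/\log p-o(1)}$ and satisfies*

$$\sum_{i=1}^j\lambda_iu_i=0,\quad u_1,\dots,u_j\in\Gamma\quad\Longrightarrow\quad u_1=\dots=u_j\tag{10}$$

*for all $2\le j\le q$ and all $\lambda\in\operatorname{supp}\varphi_p^{(j)}$.*

*Proof.* First consider one nonempty piece, with pattern $(x_\tau)$ in $\mathbb Z^j$ and witness sets $\Omega_\tau$. By genericity, the $x_\tau$ span the zero-sum hyperplane modulo $p$. For large $p$, their coordinate sums are therefore zero as integers, and they span the real zero-sum hyperplane.

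Choose integers $r_\tau$ such that the first $j-1$ coordinates of $\sum_\tau\theta_\tau x_\tau$ are positive whenever all $|\theta_\tau-r_\tau|\le3$. To obtain them, express a large multiple of $(1,\dots,1,1-j)$ in the $x_\tau$ and round the coefficients. These integers depend only on the pattern.

*Lifting the ring.* Define the Dickson polynomials, which are rescaled Chebyshev polynomials, by $D_0=2$, $D_1=y$, and $D_{i+1}=yD_i-2D_{i-1}$. The identity $D_i(w+2/w)=w^i+(2/w)^i$ gives

$$D_p(y)\equiv y^p\pmod p,\qquad D_p(2\sqrt2\cos\theta)=2^{1+p/2}\cos p\theta.$$

For a fixed integer $r$, the monic polynomial $g_r(\xi)=D_p(\xi-r)+r$ is thus congruent to $\xi^p$ modulo $p$. For large $p$, it has $p$ distinct real roots, all within $3$ of $r$.

Extend $\bigcup_\tau\Omega_\tau$ to a basis of $\Lambda$. Put $r(\beta)=r_\tau$ on $\Omega_\tau$ and $r(\beta)=0$ on the other basis vectors. Define

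$$\mathcal O=\bigotimes_\beta\mathbb Z[\xi_\beta]/(g_{r(\beta)}).$$

The map $\xi_\beta\mapsto\beta$ identifies $\mathcal O/p\mathcal O$ with $\mathcal R$. Evaluations at tuples of real roots separate the elements of $\mathcal O$.

In each factor, use the integral basis $1,D_1(\xi-r),\dots,D_{p-1}(\xi-r)$, and give $\mathcal O$ the product basis. The recurrence and the relation $D_p(\xi-r)=-r$ show that multiplication by $\xi_\beta$ has $\ell_\infty$ operator norm at most $4+2|r(\beta)|$.

Lift a tuple of the form (8) to $\tilde\lambda_i=\sum_\tau x_{\tau,i}\xi_{\beta_\tau}$. The operator norms of the $\tilde\lambda_i$ sum to at most a constant $K\ge1$ that depends only on the pattern. Under every real evaluation, the $\tilde\lambda_i$ sum to zero and the first $j-1$ are positive.

*The sphere argument.* Consider the vectors $\tilde u\in\mathcal O^n$ all of whose integral coordinates lie in $[0,p/K)$. They reduce injectively to a subset of $G$ of density at least $K^{-\dim_{\mathbb F_p}G}$. On these vectors, the sum of the squares of the $n$ entries takes at most $n^{O_p(1)}$ values in $\mathcal O$. Keep a largest level set. Its reduction has density at least $|G|^{-\log K/\log p-o(1)}$.

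Suppose $\sum_i\lambda_iu_i=0$ on this set. The coordinates of $\sum_i\tilde\lambda_i\tilde u_i$ are divisible by $p$ and smaller than $p$ in absolute value, so they vanish. Under each real evaluation, $\tilde u_j$ is then a convex combination of the other vectors with positive weights. All $j$ vectors have the same Euclidean norm, so they coincide by strict convexity. Since evaluations separate elements, $u_1=\dots=u_j$.

*Combining the pieces.* Each equation is translation invariant, because $\sum_i\lambda_i=0$. Intersect independent uniformly random translates of the sets obtained for the different pieces. The expected density is the product of their densities. Tameness bounds the number of pieces independently of $p$, which proves the lemma. □

**From coefficients to sets.** Define $\chi:\mathbb F_p\to\mathbb Q$ by $\chi(0)=1$ and $\chi(s)=-1/(p-1)$ for $s\ne0$. For $z_1,\dots,z_j\in\Lambda^*$ with $j\le q$, put

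$$\Phi_j(z_1,\dots,z_j)=\sum_\lambda\varphi_p^{(j)}(\lambda)\,\chi\Big(\sum_iz_i(\lambda_i)\Big).$$

This function is symmetric. If two arguments are equal, the merge identity lets us delete one of them. So its value depends only on the set $Z=\{z_1,\dots,z_j\}$, and we denote it by $\Phi(Z)$. It equals one on singletons.

For $y\in G^*=\operatorname{Hom}_{\mathbb F_p}(G,\mathbb F_p)$ and $u\in G$, define $z_y(u)\in\Lambda^*$ by $z_y(u)(\lambda)=y(\lambda u)$. We have $\sum_y\chi(y(w))=|G|\,\mathbf 1[w=0]$. Together with Eq. (10), this gives

$$\sum_{y\in G^*}\Phi(z_y(L))=|G|\,\mathbf 1[|L|=1]\qquad(L\subseteq\Gamma,\ 1\le|L|\le q).\tag{11}$$

Let $\Delta$ be a positive integer clearing the denominators of $\Phi$. Downward recursion on size gives integers $w(I)$, for nonempty $I\subseteq\Lambda^*$ with $|I|\le q$, such that $\sum_{I\supseteq Z}w(I)=\Delta\Phi(Z)$. Neither $\Delta$ nor $w$ depends on $n$.

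For each $y$ and $I$, take $|w(I)|$ copies of $\{u\in\Gamma:z_y(u)\in I\}$. Put them in $\mathcal A$ if $w(I)>0$ and in $\mathcal B$ if $w(I)<0$. Add to $\mathcal B$ a further $\Delta|G|$ copies of each singleton of $\Gamma$. By Eq. (11), every nonempty set of size at most $q$ lies in equally many members of the two families.

Discard all empty members. Then $\mathcal A$ has at most $|G|\sum_I|w(I)|$ members, while $\mathcal B$ has

$$M\ge|G||\Gamma|\ge|G|^{2-\kappa/\log p-o(1)}$$

members. Choose $p$ large and then $n$ large, so that $|\mathcal A|\le\min\{M,M^{1/2+\varepsilon}\}$. Finally, pad $\mathcal A$ with empty sets to size $M$. □

### A.4 The parity construction

For $0\le i\le t$, take pairwise disjoint blocks $B_i^0,B_i^1$ of size $m_i$, where $m_0=m_t=1$ and $m_i=2^{t-1-i}$ for $1\le i<t$. Write $B_0^1=\{r\}$, $B_0^0=\{\bar r\}$, and $Q=\bigcup_{i\ge1}B_i^1$. Then $|Q|=h$.

Given a further node $o$ and a further set $Z$, define the *cube hyperedges*

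$$e_x=\{o\}\cup Z\cup\bigcup_{i=0}^tB_i^{x_i},\qquad x\in\{0,1\}^{t+1}.$$

Place those of odd weight in $H$ and those of even weight in $H'$. Every block node lies in $h$ cube hyperedges of each hypergraph. Let $\sigma_i$ exchange $B_i^0$ and $B_i^1$. Each $\sigma_i$ exchanges the two cube systems, and any $t$ nodes are fixed by some $\sigma_i$.

The cube hyperedges through $r$ correspond to the even vectors of $\{0,1\}^t$ in $H$ and to the odd vectors in $H'$. A subset of $Q$ that meets exactly $i<t$ blocks meets $h(1-2^{-i})$ of these hyperedges. Its size is at most $m_1+\dots+m_i=h(1-2^{-i})$. A subset that meets all $t$ blocks meets $h-1$ of them in $H$ and $h$ in $H'$. By Eq. (1), the matching ranks of $U\subseteq Q$ into these hyperedges are

$$\rho(U)=|U|-\mathbf 1[U=Q],\qquad\rho'(U)=|U|.\tag{12}$$

### A.5 Proof of Theorem 3

**Part 1.** Use the parity construction with $Z=\varnothing$. Add a node $o'$, binary hyperedges from both roots to both $o$ and $o'$, and a clique of binary hyperedges on $Q\cup\{o,o'\}$. The added hyperedges are common to $H$ and $H'$. The cube hyperedges all have the same size. Hence the codegrees agree through order $t$ for each size.

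Clique nodes have level at least $h+1$. By Eq. (12), they can represent all $h+2$ hyperedges at $r$ in $H'$, and exactly $h+1$ in $H$. Every other neighbor of $r$ has degree $h$, so it cannot support level $h+2$. Thus $R'_r=h+2$ and $R_r=h+1$.

Every hyperedge at either root contains $o$ or $o'$, so both roots have count level $h+2$. Since $\sigma_0$ is an isomorphism from $H$ to $H'$ that moves only the roots, all count levels agree.

**Part 2.** Take $\mathcal A=(A_j)_{j\le M}$ and $\mathcal B=(B_j)_{j\le M}$ from Proposition 2, with $q=t-1$ and $\varepsilon/2$ in place of $\varepsilon$. We add marker nodes to distinguish repeated members.

Choose a power of two $n\ge q$ with $n=O_q(\log M)$ and $2^n\ge Mn^q$. Evaluate the polynomials of degree less than $q$ over $\mathbb F_n$ at all $n$ points, and apply a fixed nonzero $\mathbb F_2$-linear functional to each value. This gives a binary linear code $\mathcal K$ of size at most $n^q$ that is uniform on any $q$ coordinates. Choose distinct cosets $\mathcal K_1,\dots,\mathcal K_M$, and regard their words as subsets of $n$ markers.

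Put $g=M|\mathcal K|$, and replace each ground point of the families by $g$ twins. Let $H$ have the hyperedges

$$\{r,o\}\cup A_j\cup X,\qquad\{\bar r,o\}\cup B_j\cup X\qquad(j\le M,\ X\in\mathcal K_j),$$

together with a clique on $o$ and all twins. These hyperedges are distinct. Exchange the roots to obtain $H'$.

Consider a set consisting of one root and at most $q$ nonroot nodes, of which $i$ are markers. Its codegree is $2^{-i}|\mathcal K|$ times the number of family members containing its twins. This is the same for $\mathcal A$ and $\mathcal B$. Sets containing both roots or neither root are unaffected by the exchange. So codegrees agree through order $t$.

Clique nodes have level at least $g$, and both roots have degree $g$. Through $o$, both roots have count level $g$, so all count levels agree. Every $B_j$ contains at least $g$ twins, which gives $R'_r=g\ge M$. In $H$, a root hyperedge with $A_j=\varnothing$ can be represented only by $o$ or a marker. Therefore

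$$R_r\le M^{1/2+\varepsilon/2}|\mathcal K|+n+1\le M^{1/2+\varepsilon}$$

for large $M$. □

### A.6 Proof and tightness of Theorem 4

Put $z=s-h-1\ge\max\{k,\ell+1\}$. Use the parity construction with $Z=\{w_1,\dots,w_z\}$. To both hypergraphs add the *interval hyperedges*

$$\{r,w_j,\dots,w_{j+k}\},\qquad\{\bar r,w_j,\dots,w_{j+k}\}\qquad(1\le j\le z-k),$$

and a clique on the set $P$ of all nodes other than $r,\bar r$. There are $2h+z+3=s+h+2$ nodes.

Let $T=Q\cup Z$ and $S=\{r\}\cup T$. Cube hyperedges contain $o$, interval hyperedges miss $Q$, and clique hyperedges miss $r$. So $S$ is unobserved.

**Invariants.** Each $\sigma_i$ preserves the added hyperedges, so it is an isomorphism from $H$ to $H'$. Every $t$-tuple is fixed by some $\sigma_i$. Hence all $t$-node invariants agree.

**Matchings at the root.** Both roots have degree $g=h+z-k$. Let $U=T\setminus D$ with $|D|\le k$. Choose $z-k$ members of $U\cap Z$ and list them in increasing order. The $j$th has index between $j$ and $j+k$, so they represent all interval hyperedges at $r$. The other members of $U\cap Z$ lie in every cube hyperedge. It follows that

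$$\nu_{r,1}(U)=\min\{g,\ \rho(U\cap Q)+|U\cap Z|\},$$

and likewise in $H'$ with $\rho'$. By Eq. (12), for $|D|\le k$,

$$\nu'_{r,1}(T\setminus D)=g,\qquad\nu_{r,1}(T\setminus D)=g-\mathbf 1[|D|=k,\ D\subseteq Z].\tag{13}$$

**Levels.** Put $L=|P|-1=2h+z$. The vector equal to $L$ on $P$, to $g$ at $r$, and to zero at $\bar r$ is feasible in both hypergraphs. Both roots have degree $g\le L-2$, so neither is eligible at a node of $P$. Such a node then has only $L$ possible representatives. Thus the levels are exactly $L$ on $P$ and $g$ at $r$. All of $T$ is eligible at $r$, and Eq. (13) gives the capped ranks there.

**Coverage and other roots.** If $|D|\le\ell$, then $T\setminus D$ meets $Z$, so it meets every cube hyperedge. The interval hyperedges are common. Hence coverage at $r$ agrees.

At $v\in T$, the member $r$ is ineligible, and every other candidate member has its own binary hyperedge with $v$. So $f_v(U)=f'_v(U)=|U\setminus\{r\}|$, and all responses of order at least two vanish there. The isomorphism $\sigma_0$ fixes $T$, so $c_v=c'_v$.

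**Network outputs.** All data of $\mathcal M(t,k,\ell)$ agree. Equations (3) and (13) give the stated responses. The order-$k$ degree is $\binom{z-1}{k-1}/g>0$ on $Z$ in $H$ and is zero everywhere in $H'$. The branch therefore separates the two inputs, which proves part 1.

**Smaller candidates.** Assume the equalities in part 2, and suppose an order-$k$ response differs. Since (D2) agrees, we may exchange the hypergraphs if necessary and find $v$ and $|D|=k$ with $f_v(T_v\setminus D)<f'_v(T_v\setminus D)$.

Let $U$ be the eligible part of $T_v\setminus D$, which is the same in both hypergraphs. The smaller value is below the common cap $R_v$, so it equals $\nu_{v,1}(U)$. Choose $A\subseteq U$ attaining the minimum in Eq. (1) for $H$. Then

$$|U\setminus A|+N_v(A)<\min\{R_v,\ |U|,\ |U\setminus A|+N'_v(A)\}.$$

In particular, $N_v(A)$ is smaller than each of $R_v$, $|A|$, and $N'_v(A)$. Equation (7) now gives $|A|\ge h$. Also $c_v(A)<c'_v(A)$, so equality of (D3) forces $|T_v\setminus A|\ge\ell+1$. Since $D\subseteq T_v\setminus A$,

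$$|S|=1+|A|+|T_v\setminus A|\ge1+h+\max\{k,\ell+1\}=s_0.$$

This proves part 2. Codegrees, levels, and invariant node embeddings can all be included in (D1). Below size $s_0$, the branch is therefore already a function of the reference data. □

### A.7 Proof of Theorem 5

Take $\mathcal A,\mathcal B$ from Proposition 2 with $q=t-1$. Replace each ground point by $M$ twins, and adjoin a set $Z$ of $M+\ell$ new points to every member. The families remain $q$-equivalent. Call the resulting ground set $T$.

Let $E$ be the disjoint union of an index set $E_A$ for $\mathcal A$, an index set $E_B$ for $\mathcal B$, and $M+2$ private indices for each $u\in T$. The nodes of $H$ are all subsets of $E$. Each $e\in E$ defines the hyperedge $\{X\subseteq E:e\in X\}$. This hypergraph is simple and uniform.

Identify $u\in T$ with the set consisting of its private indices and the indices of the family members containing it. Put $r=E_A$, $\bar r=E_B$, and $S=T\cup\{r\}$. Exchange $r$ and $\bar r$ to obtain $H'$. The candidate is unobserved because $|S|<|E|\le2^{|E|-1}$. The trace families at $r$ on $T$ are $\mathcal A$ in $H$ and $\mathcal B$ in $H'$.

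**Invariants.** The exchange of the roots is an isomorphism that fixes every tuple from $T$. Now consider $r$ together with a set $L\subseteq T$ of size at most $q$. By inclusion–exclusion, $\mathcal A$ and $\mathcal B$ have the same multiset of traces on $L$. So some involution of $E$ exchanges $E_A$ with $E_B$ and preserves each node of $L$. It induces an automorphism of $H$. Composing it with the exchange of the roots gives an isomorphism $H\to H'$ that fixes $L\cup\{r\}$ pointwise. Thus all $t$-node invariants agree on $S^t$.

**Levels.** For $n<|E|$, assign the value $n$ to nodes of size at least $n$ and zero to all others. Each hyperedge contains $|E|$ nodes of size at least $|E|-1$, so distinct representatives can be chosen greedily. This vector is therefore feasible. Taking $n=M$ and $n=M+2$ shows that both roots have level $M$, which is their degree, and that every node of $T$ has level at least $M+2$.

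**Deletions.** The node $r$ is ineligible at every $v\in T$. The exchange of the roots fixes $T$, so $f_v=f'_v$ and $c_v=c'_v$ there. At $r$, all of $T$ is eligible. After at most $\ell$ deletions, at least $M$ members of $Z$ remain, so rank and coverage equal $M$ in both hypergraphs.

After $Z$ is deleted, each hyperedge at $r$ in $H'$ still contains at least $M$ twins, so the rank stays $M$. In $H$, at most $M^{1/2+\varepsilon}$ hyperedges at $r$ meet $T\setminus Z$. This proves Eq. (6).

**Optimality.** Equality of $t$-node invariants on $S^t$ gives equal levels on $S$ and equal codegrees through order $t$ inside $S$. The caps and eligible sets therefore agree. If $t\ge3$ and $f'_r(T_r\setminus Z)=M$, then $R_r\ge M$, and Theorem 1(3) gives $f_r(T_r\setminus Z)\ge M^{1/2}$. □
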